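# Two-Sided Self-Correction of the Dennis-Wolkowicz Update along Independent and Random Steps, with Separations from BFGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Han attributed the good performance of the Dennis-Wolkowicz (DW) update to its ability to correct both large and small eigenvalues. We prove that it has this ability in a form that no Broyden update with a constant parameter shares. For convex functions on $R^n$ with bounded Hessian, $n$ linearly independent steps followed by $n$ linearly independent gradient differences give eigenvalue bounds that do not involve the initial matrix. For uniformly random steps, with Hessians in $[\mu I,MI]$ chosen before each step, the expected logarithm of the condition number is $O(\ln(nM/\mu))$ from update $5n$ on, for every initial matrix. In the same model, every constant parameter that preserves positive definiteness can make the condition number grow exponentially when $n$ and $M/\mu$ are large. For BFGS, $M/\mu>3+2\sqrt2$ suffices. For the usual search directions, we construct quadratics on which DW needs a bounded number of iterations with any strong Wolfe steps, while BFGS needs at least $n-2$ if its relative line search errors stay bounded away from zero.

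**Keywords:** unconstrained optimization, Dennis-Wolkowicz method, BFGS method, self-correction, randomized updates

## 1. Introduction

A quasi-Newton method for minimizing $f$ on $R^n$ takes steps $x_{k+1}=x_k+\lambda_kd_k$, where $d_k=-H_kg_k$, $g_k=\nabla f(x_k)$ and $H_k=B_k^{-1}$. Given a step $s_k$ and a gradient difference $y_k$, write

$$a_k=y_k^TH_ky_k,\qquad b_k=y_k^Ts_k,\qquad h_k=s_k^TB_ks_k .$$

The Broyden family of updates is

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{h_k}+\frac{y_ky_k^T}{b_k}+(1-\phi_k)h_kv_kv_k^T,\qquad v_k=\frac{y_k}{b_k}-\frac{B_ks_k}{h_k}.\tag{1}$$

The value $\phi_k=1$ gives BFGS and $\phi_k=0$ gives DFP. Dennis and Wolkowicz [4] used the measure $\omega(B)=\mathrm{Tr}(B)/(n\det(B)^{1/n})$ to derive the choice

$$\phi_k=\big[1+b_k/h_k-b_k^2/(a_kh_k)\big]^{-1}.$$

Its inverse form is

$$H_{k+1}=H_k-\frac{H_ky_ky_k^TH_k}{a_k}+\frac{s_ks_k^T}{b_k}+b_ku_ku_k^T,\qquad u_k=\frac{s_k}{b_k}-\frac{H_ky_k}{a_k}.\tag{2}$$

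The DW method with Wolfe steps converges on uniformly convex functions [10] and on convex functions [16]. These theorems match Powell's theorem for BFGS [19], so they do not explain why DW did better than BFGS in the tests of [4, 16]. Liu and Han proposed that DW corrects both ends of the spectrum more efficiently. They tested this by applying one update, along a random step, to a badly scaled matrix [16, Table 6]. We ask whether this is a real difference between the updates, and whether it can change the order of the iteration count.

The classical self-correction theorems [2, 10] control the action of $B_k$ along the steps, with constants that depend on $B_0$. Recent complexity bounds for BFGS also depend on $B_0$ [5, 13]. For random or greedy steps, the known rates involve the initial error [8], or assume that $B_0$ dominates the Hessian or lies within its spectral bounds [14, 15, 21]. With sampled Hessians, the eigenvalue bounds in [7] grow exponentially with the number of stored updates. The SR1 update recovers a constant Hessian from $n$ independent steps when it is defined, but it need not preserve positive definiteness (see [3]).

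In Section 3 we bound the trace of the DW matrix from above and its determinant from below, without reference to $B_0$. Section 4 applies these bounds to random steps and varying Hessians. In Section 5 we show that every constant parameter fails in this model. Section 6 returns to the usual search directions and separates the iteration counts of DW and BFGS.

## 2. Preliminaries

Throughout, $n\ge2$ and $B_0$ is symmetric positive definite. Norms are Euclidean or spectral, and $\mathrm{cond}$ is the ratio of the extreme singular values. The letter $C$ denotes absolute constants that may change from line to line.

Until Section 6, the pairs $(s_k,y_k)$ are data and need not come from the directions $d_k$. They satisfy

$$b_k>0,\qquad \|y_k\|^2\le Mb_k .\tag{3}$$

The second inequality holds for gradient differences of a convex function whose Hessian is bounded by $M$ [19]. Our random model is the following.

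**Assumption R.** We have $y_k=G_ks_k$, where $G_k$ is symmetric and $0\prec\mu I\preceq G_k\preceq MI$. The step $s_k$ is uniform on the unit sphere and independent of $G_0,\dots,G_k,s_0,\dots,s_{k-1}$. We put $\kappa=M/\mu$.

Thus $G_k$ can be the Hessian, or a sampled Hessian, at any point chosen before $s_k$ is drawn.

The updates considered here are unchanged when a pair is multiplied by a nonzero scalar. They also commute with scaling of $f$ and with linear changes of variables. If $y_k=As_k$ for a fixed $A$, we may therefore replace $H_k$ by $A^{1/2}H_kA^{1/2}$, and both $s_k$ and $y_k$ by the unit vector $w_k=A^{1/2}s_k/\|A^{1/2}s_k\|$. In these *normalized variables*, (2) reads

$$H_{k+1}=H_k-\frac{H_kw_kw_k^TH_k}{a_k}+w_kw_k^T+u_ku_k^T,\qquad u_k=w_k-\frac{H_kw_k}{a_k}.\tag{4}$$

BFGS has $a_ku_ku_k^T$ in place of the last term. It equals $P_kH_kP_k+w_kw_k^T$, where $P_k=I-w_kw_k^T$.

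The first three lemmas concern the DW update.

**Lemma 1** (*see* [16, Lemmas 5(c) and 8])**.**

$$\phi_k\ge\frac{h_k}{b_k+h_k},\qquad \frac{\det B_{k+1}}{\det B_k}=\frac{\phi_ka_k}{h_k}\ge\frac{a_k}{b_k+h_k}.$$

**Lemma 2.** *For every $z\in R^n$ and $t\in R$, with $z'=z-ts_k$,*

$$z^TB_{k+1}z\le z'^TB_kz'+\frac{(y_k^Tz)^2+(y_k^Tz')^2}{b_k}.$$

**Proof:** Drop the index $k$, and put $t_1=s^TBz/h$ and $t_2=y^Tz/b$. By Lemma 1,

$$(1-\phi)h(v^Tz)^2\le\frac{bh}{b+h}(t_1-t_2)^2\le h(t-t_1)^2+b(t-t_2)^2 .$$

Insert this in (1), and use $z^TBz-ht_1^2+h(t-t_1)^2=z'^TBz'$ and $b(t-t_2)^2=(y^Tz')^2/b$. □

**Lemma 3.** *We have $b_ku_k^TB_ku_k\le h_k/b_k$ and*

$$H_{k+1}\preceq(1+h_k/b_k)H_k+s_ks_k^T/b_k .$$

*If $a_k\ge2b_k$, then also $H_{k+1}\preceq H_k+3s_ks_k^T/b_k$.*

**Proof:** Expansion gives $u^TBu=h/b^2-1/a$. The second claim follows from (2) and $uu^T\preceq(u^TBu)H$. The third follows from (2) and $buu^T\preceq2ss^T/b+2bHyy^TH/a^2$. □

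**Lemma 4.** *Let $s$ be uniform on the unit sphere, and let $Q\succeq0$ be nonzero. Then*

$$\mathbb E\ln(s^TQs)\ge\ln\frac{\mathrm{Tr}\,Q}{n}-1.3,\qquad \mathbb E\Big(\frac{s^TQs}{\mathrm{Tr}\,Q}\Big)^{-1/4}\le2n^{1/4}.$$

**Proof:** In an eigenbasis of $Q$, the ratio $s^TQs/\mathrm{Tr}\,Q$ is a convex combination of the squared coordinates of $s$. By Jensen's inequality it suffices to treat one coordinate. Write $s=z/\|z\|$ with $z$ standard Gaussian, so that $s$ and $\|z\|$ are independent. Now use

$$\mathbb E\ln z_1^2>-1.3,\quad \mathbb E\ln\|z\|^2\le\ln n,\quad \mathbb E|z_1|^{-1/2}<2,\quad \mathbb E\|z\|^{-1/2}\ge n^{-1/4}.\qquad\Box$$

**Lemma 5.** *An $n\times3n$ standard Gaussian matrix $S$ satisfies $\mathbb E\,\mathrm{cond}(S)^2\le C$.*

**Proof:** Let $S^+$ be the pseudoinverse. By [9, Propositions 10.1, 10.3 and 10.4], for $t\ge1$,

$$\mathbb P\{\|S\|\ge\sqrt n+\sqrt{3n}+t\}\le e^{-t^2/2},\qquad \mathbb P\Big\{\|S^+\|\ge\frac{e\sqrt{3n}}{2n+1}\,t\Big\}\le t^{-(2n+1)} .$$

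Hence $\mathbb E\|S\|^4\le Cn^2$ and $\mathbb E\|S^+\|^4\le Cn^{-2}$. Apply the Cauchy-Schwarz inequality. □

## 3. Results for linearly independent steps

The next theorem removes the initial matrix from the trace and determinant estimates. The idea of part (a), steering a test vector to zero, is borrowed from the bounds for the Kalman filter under uniform observability [12].

**Theorem 1.** *Let the DW update be applied to pairs satisfying* (3).

(a) *If $S=[s_{k-m},\dots,s_{k-1}]$ has rank $n$, then*

$$\mathrm{Tr}\,B_k\le2mM\,\mathrm{cond}(S)^2 .$$

(b) *If $k\ge n$ and $Y=[y_{k-n},\dots,y_{k-1}]$, then*

$$\det B_k\ge\frac{(\det Y)^2}{\prod_{j=k-n}^{k-1}(b_j+h_j)} .$$

**Proof:** (a) Given $z$, let $(t_{k-m},\dots,t_{k-1})^T=S^+z$ and $z_j=\sum_{i=k-m}^{j-1}t_is_i$. Then $z_{k-m}=0$ and $z_k=z$. Moreover $z_j=Q_jz$ for a matrix $Q_j$ with $\|Q_j\|\le\|S\|\,\|S^+\|$. Summing Lemma 2 along these vectors gives

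$$z^TB_kz\le\sum_{j=k-m}^{k-1}\frac{(y_j^TQ_{j+1}z)^2+(y_j^TQ_jz)^2}{b_j}.$$

Sum over an orthonormal basis of vectors $z$ and use (3).

(b) We may assume that $Y$ is nonsingular. Put $Y_j=[y_{k-n},\dots,y_{j-1}]$ and $D_j=\det(Y_j^TH_jY_j)$, with $D_{k-n}=1$. Since $H_{j+1}y_j=s_j$, taking a Schur complement and using (2) gives

$$D_{j+1}=b_j\det\big(Y_j^T(H_{j+1}-s_js_j^T/b_j)Y_j\big)\le b_j\det\big(Y_j^T(H_j+b_ju_ju_j^T)Y_j\big).$$

We have $Y_j(Y_j^TH_jY_j)^{-1}Y_j^T\preceq B_j$. The determinant formula for a rank-one change and Lemma 3 therefore yield

$$D_{j+1}\le b_jD_j(1+b_ju_j^TB_ju_j)\le(b_j+h_j)D_j .$$

Finally, $D_k=(\det Y)^2/\det B_k$. □

**Corollary 1.** *Assume* (3). *Suppose that $s_0,\dots,s_{n-1}$ are linearly independent, and so are $y_n,\dots,y_{2n-1}$. Then the eigenvalues of the DW matrix $B_{2n}$ lie in a compact subinterval of $(0,\infty)$ that depends only on $M$ and the pairs.*

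**Proof:** Part (a) with $m=j$ bounds $\mathrm{Tr}\,B_j$ for $n\le j\le2n$, and hence bounds $h_j$ for $n\le j<2n$. Part (b) then bounds $\det B_{2n}$ from below. The smallest eigenvalue is at least $\det B_{2n}/(\mathrm{Tr}\,B_{2n})^{n-1}$. □

Only two features of DW were used: $\phi_k\ge h_k/(b_k+h_k)$, and the coefficient of $u_ku_k^T$ is at most $b_k$. Theorem 1 thus holds for every update between DW and Hoshino's update [11], which has $\phi_k=h_k/(b_k+h_k)$.

## 4. Convergence analysis

We first allow the Hessian to vary without converging.

**Theorem 2.** *Under Assumption R, for every $B_0$ and every $k\ge5n$, the DW matrices satisfy*

$$\mathbb E\,\mathrm{Tr}\,B_k\le CnM,\qquad \mathbb E\ln\omega(B_k)\le2\ln\kappa+C,\qquad \mathbb E\ln\mathrm{cond}(B_k)\le C\ln(n\kappa).$$

**Proof:** Scale so that $\mu=1$ and $M=\kappa$. For fixed $B_0$ and $j$, the matrix $B_j$ ranges within a compact set of positive definite matrices. Its logarithmic trace and determinant are therefore integrable.

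*The trace.* Multiplying the pairs by independent random radii makes the steps standard Gaussian and leaves the matrices unchanged. Theorem 1(a) with $m=3n$ and Lemma 5 give $\mathbb E\,\mathrm{Tr}\,B_j\le Cn\kappa$ for $j\ge3n$. Returning to unit steps, we obtain

$$\mathbb Eh_j\le C\kappa,\qquad \mathbb E\ln(b_j+h_j)\le\ln(C\kappa),\qquad \mathbb E\ln\det B_j\le n\ln(C\kappa)\qquad(j\ge3n).\tag{5}$$

*The determinant.* The number $(\det Y)^2$ in Theorem 1(b) is the product of the squared distances from each $y_j$ to the span $\mathcal Y_j$ of the preceding columns. Since $G_j\succeq I$,

$$\mathrm{dist}(y_j,\mathcal Y_j)\ge\mathrm{dist}(s_j,G_j^{-1}\mathcal Y_j).$$

The last subspace is determined before $s_j$ is drawn. Applying Lemma 4 to the projector onto its orthogonal complement gives

$$\mathbb E\ln(\det Y)^2\ge\sum_{d=1}^n\big(\ln(d/n)-1.3\big)\ge-2.3n .$$

Together with Theorem 1(b) and (5), this shows that

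$$\mathbb E\ln\det B_j\ge-n\ln(C\kappa)\qquad(j\ge4n).\tag{6}$$

The bound for $\omega$ follows.

*The condition number.* Fix $k\ge5n$. All sums below run over $k-n\le j<k$. By Lemma 1,

$$\sum_j\ln a_j\le\sum_j\ln(b_j+h_j)+\ln\det B_k-\ln\det B_{k-n}.$$

By (5) and (6), some index $i$ in this range has $\mathbb E\ln a_i\le3\ln(C\kappa)$. Now $a_j=s_j^TG_jH_jG_js_j$ and $\mathrm{Tr}(G_jH_jG_j)\ge\mathrm{Tr}\,H_j$. Put $\xi_j=a_j/\mathrm{Tr}\,H_j$. Lemma 4 gives

$$\mathbb E\ln\mathrm{Tr}\,H_i\le C\ln(n\kappa),\qquad \mathbb E\,\xi_j^{-1/4}\le2n^{1/4}.\tag{7}$$

If $a_j\ge2b_j$, Lemma 3 gives $\mathrm{Tr}\,H_{j+1}\le\mathrm{Tr}\,H_j+3$. Otherwise $\mathrm{Tr}\,H_j<2b_j/\xi_j$, and the same lemma bounds the increase by $1+2h_j/\xi_j$. In both cases,

$$\mathrm{Tr}\,H_{j+1}\le\mathrm{Tr}\,H_j+\zeta_j,\qquad \zeta_j=3+2h_j/\xi_j .$$

By (5), (7) and the Cauchy-Schwarz inequality, $\mathbb E\zeta_j^{1/8}\le C(n\kappa)^{1/8}$. The secant equation and (3) imply $\kappa\,\mathrm{Tr}\,H_i\ge1$. Hence

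$$\mathbb E\ln\frac{\mathrm{Tr}\,H_k}{\mathrm{Tr}\,H_i}\le\mathbb E\ln\Big(1+\kappa\sum_j\zeta_j\Big)\le8\ln\Big(1+\kappa^{1/8}\sum_j\mathbb E\zeta_j^{1/8}\Big)\le C\ln(n\kappa).$$

Combine this with (7) and $\mathrm{cond}(B_k)\le\mathrm{Tr}\,B_k\,\mathrm{Tr}\,H_k$. □

For a constant Hessian, the matrices converge in a time that is independent of $B_0$.

**Theorem 3.** *Suppose that Assumption R holds with $G_k\equiv A$, and let $\epsilon,\delta\in(0,1)$. For every $B_0$, with probability at least $1-\delta$, the DW matrices satisfy*

$$e^{-\epsilon}A\preceq B_k\preceq e^{\epsilon}A\qquad\text{for all }k\ge Cn\kappa\ln\frac{n\kappa}{\epsilon\delta}.$$

**Proof:** Use normalized variables, and put $W_{j,k}=P_{k-1}\cdots P_j$ and $\pi_k=\|W_{0,k}\|^2$. Since $\mathbb Ew_kw_k^T\succeq I/(n\kappa)$,

$$\mathbb E\|W_{j,k}\|_F^2\le n\big(1-1/(n\kappa)\big)^{k-j}.\tag{8}$$

Let $F=H_k+I$. For any $z$ and $t=w_k^TH_kz/a_k$, formula (4) gives

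$$z^T(H_{k+1}+I)z=(z-tw_k)^TF(z-tw_k)+2(w_k^Tz)^2 .$$

Minimizing the right side over $t$, we obtain

$$H_{k+1}+I\succeq F-\frac{Fw_kw_k^TF}{w_k^TFw_k}+2w_kw_k^T=\big(P_kF^{-1}P_k+\tfrac12w_kw_k^T\big)^{-1}.$$

Thus $E_k=2(H_k+I)^{-1}-I$ satisfies $E_{k+1}\preceq P_kE_kP_k$. Since $E_0\preceq I$, we have $E_k\preceq\pi_kI$. Whenever $\pi_k<1$, this means

$$H_k\succeq\beta_k^{-1}I,\qquad \beta_k=\frac{1+\pi_k}{1-\pi_k}.\tag{9}$$

In particular $1\le\beta_ka_k$. Comparing (4) with BFGS gives $H_{k+1}\preceq\beta_k(P_kH_kP_k+w_kw_k^T)$. By induction, if $\pi_j<1$ and $k\ge j$,

$$H_k\preceq\Big(\prod_{i=j}^{k-1}\beta_i\Big)\big(I+W_{j,k}H_jW_{j,k}^T\big).\tag{10}$$

Let $k_1=\lceil n\kappa\ln(30n^2\kappa/(\epsilon\delta))\rceil$. By (8) and Markov's inequality, $\sum_{i\ge k_1}\pi_i\le\epsilon/10$ except with probability $\delta/3$. In that case $\prod_{i\ge k_1}\beta_i\le e^{0.3\epsilon}$.

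Let $C_0$ be the last constant in Theorem 2. Let $\tau$ be the first of the times $k_1+5n,k_1+10n,\dots$ at which the matrix, in the original variables, has condition number at most $(n\kappa)^{2C_0}$. Theorem 2 holds from every starting matrix, so each trial succeeds with conditional probability at least $1/2$. Hence $\tau\le k_1+5n\lceil\log_2(3/\delta)\rceil$ except with probability $\delta/3$.

The normalized matrix $H_\tau$ has the eigenvalue $1$, so $\|H_\tau\|\le\kappa(n\kappa)^{2C_0}$. Apply (8) from the stopping time $\tau$. After $Cn\kappa\ln(n\kappa/(\epsilon\delta))$ further updates, $\|H_\tau\|\,\|W_{\tau,k}\|^2\le\epsilon/2$ except with probability $\delta/3$. This inequality then persists, since $\|W_{\tau,k}\|$ is nonincreasing. Now (9) and (10) give the result. □

For the function $\frac12x^Tx$ used in [16, Table 6], the number of updates is $O(n\ln(n/(\epsilon\delta)))$, however large or small the eigenvalues of $B_0$ are.

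## 5. Updates with a constant parameter

The constant parameters that always preserve positive definiteness are those with $\phi\le1$. Let $V_k=I-y_ks_k^T/b_k$. The DFP and BFGS updates can be written, respectively, as

$$B_{k+1}=V_kB_kV_k^T+y_ky_k^T/b_k,\qquad H_{k+1}=V_k^TH_kV_k+s_ks_k^T/b_k .$$

To treat all constant parameters together, define

$$(X_k,T_k,\psi)=\begin{cases}(B_k,\ V_k,\ \min\{1,1-\phi\}),&\phi<1,\\ (H_k,\ V_k^T,\ 1),&\phi=1.\end{cases}$$

Then $X_{k+1}\succeq\psi T_kX_kT_k^T$. So Corollary 1 has no analogue for these updates, after any number of steps, unless $T_{k-1}\cdots T_0=0$.

For quantitative results we follow $\ell$-dimensional volumes, as in Newman's computation of Lyapunov exponents [18]. Let $\sigma_\ell(X)$ be the sum of the principal $\ell\times\ell$ minors of $X$, where $1\le\ell<n$. For an orthogonal projector $\Pi$ of rank $\ell$, let $J(T,\Pi)$ be the squared factor by which $T$ changes volumes in the range of $\Pi$. If $T=I-zz'^T$, then

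$$J(T,\Pi)=(1-z'^T\Pi z)^2+\|\Pi z'\|^2\,\|(I-\Pi)z\|^2 .\tag{11}$$

To see this, choose an orthonormal basis of the range whose first vector is parallel to $\Pi z'$. The matrix $T$ fixes the other basis vectors.

**Lemma 6.** *Suppose that Assumption R holds, and that the $G_k$ are i.i.d., independent of the steps, and invariant in law under orthogonal conjugation. Then $\gamma=\mathbb E\ln J(T_0,\Pi)$ does not depend on $\Pi$, and*

$$\ln\sigma_\ell(X_k)\ge\ln\sigma_\ell(X_0)+k(\gamma+\ln\psi)+N_k,$$

*where $N_k$ is a mean-zero martingale whose increments have bounded variance. Moreover, $\mathbb E\ln^2J(T_0,\Pi)$ is bounded in terms of $\kappa$ and $n^2/(\ell(n-\ell))$.*

**Proof:** The law of $(s_k,y_k)$ is rotation invariant, so the law of $J(T_k,\Pi)$ does not depend on $\Pi$. In (11) the vectors $z,z'$ are $s_k$ and $y_k/b_k$ in some order. Their directions are uniform, and $1\le\|z\|\,\|z'\|\le\kappa$. Hence $J\le(1+\kappa)^2+\kappa^2$. Keeping only the second term of (11), Lemma 4 and the Cauchy-Schwarz inequality give

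$$\mathbb EJ^{-1/8}\le2\big(n^2/(\ell(n-\ell))\big)^{1/8}.$$

This proves the moment bound.

On positive semidefinite matrices, $\sigma_\ell$ is nonnegative, monotone, and affine along rank-one directions. The parameter in (1) multiplies a rank-one matrix. For $\phi<1$, it follows that $\sigma_\ell(B_{k+1})$ is at least $\psi$ times its value for DFP. In all cases, therefore,

$$\sigma_\ell(X_{k+1})\ge\psi\,\sigma_\ell(T_kX_kT_k^T).$$

For a set $\mathcal I$ of $\ell$ vectors from an orthonormal eigenbasis of $X_k$, let $\Pi_{\mathcal I}$ project onto their span. Let $m_{\mathcal I}$ be the product of their eigenvalues divided by $\sigma_\ell(X_k)$, so that these weights sum to one. Expansion in principal minors and Jensen's inequality give

$$\ln\frac{\sigma_\ell(T_kX_kT_k^T)}{\sigma_\ell(X_k)}=\ln\sum_{\mathcal I}m_{\mathcal I}J(T_k,\Pi_{\mathcal I})\ge\sum_{\mathcal I}m_{\mathcal I}\ln J(T_k,\Pi_{\mathcal I}).$$

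Given the earlier pairs, the last sum has mean $\gamma$ and second moment at most $\mathbb E\ln^2J$. Summing over $k$ completes the proof. □

**Theorem 4.** *Let $\phi_k\equiv\phi\le1$.*

(a) *Suppose that Assumption R holds with $G_k\equiv I$. Let $q>1$, and take $B_0=qI$ if $\phi<1$ and $B_0=I/q$ if $\phi=1$. Then, for $k\ge1$,*

$$\mathbb E\ln\mathrm{cond}(B_k)\ge\ln q-3(2-\ln\psi)\,k/n .$$

(b) *Let $\kappa>1$ and $\rho=(\kappa+1)^2/(4\kappa)$. Suppose that $\rho>2$ and $\psi\rho^2>4(\rho-1)$. For all sufficiently large $n$, there are i.i.d. matrices $I\preceq G_k\preceq\kappa I$ satisfying Assumption R such that, for every $B_0$,*

$$\liminf_{k\to\infty}\frac1k\ln\mathrm{cond}(B_k)>0\quad\text{almost surely}.$$

*The hypothesis of* (b) *holds for all large $\kappa$. For BFGS and DFP it reduces to $\kappa>3+2\sqrt2$.*

**Proof:** (a) Take $\ell=\lfloor n/2\rfloor\ge n/3$. Here (11) gives $J=\|(I-\Pi)s_0\|^2$, so $\gamma\ge-2$ by Lemma 4. We also have

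$$\sigma_\ell(X_0)=\binom n\ell q^\ell,\qquad \sigma_\ell(X_k)\le\binom n\ell\|X_k\|^\ell .$$

For $k\ge1$ the matrix $B_k$ has the eigenvalue $1$, so $\mathrm{cond}(B_k)\ge\|X_k\|$. Take expectations in Lemma 6.

(b) Let $G_k=I+(\kappa-1)\Pi'_k$, where the $\Pi'_k$ are independent uniformly random projectors of rank $\lfloor n/(\kappa+1)\rfloor$, independent of the steps. As $n\to\infty$, we have $b_0\to2\kappa/(\kappa+1)$ and $\|y_0\|^2\to\kappa$ in probability. Thus $\|y_0\|^2/b_0^2\to\rho$.

Take $\ell=\lfloor tn\rfloor$ with $t=(\rho-2)/(2\rho-2)$. By rotation invariance, we may regard $\Pi$ in (11) as uniformly random and independent of the pair. For bounded vectors independent of $\Pi$, we have $z'^T\Pi z-t\,z'^Tz\to0$ in probability. Hence, in probability,

$$J\to(1-t)^2+t(1-t)\rho=\frac{\rho^2}{4(\rho-1)} .$$

By Lemma 6, $\ln J$ is uniformly integrable as $n\to\infty$. Therefore $\gamma+\ln\psi>0$ for large $n$.

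Fix such an $n$. The strong law for martingales gives $N_k/k\to0$ almost surely, so $\|X_k\|$ grows exponentially. Finally, $s_k^TB_{k+1}s_k=b_k\in[1,\kappa]$, and thus $\mathrm{cond}(B_{k+1})\ge\|X_{k+1}\|/\kappa$. □

For BFGS the threshold is sharp among the laws allowed in Lemma 6. Indeed, take $\mu=1$. The Kantorovich inequality gives $\|V_k\|_F^2\le n-2+\rho$, and rotation invariance yields

$$\mathbb E\,\mathrm{Tr}\,H_{k+1}\le\big(1-(2-\rho)/n\big)\,\mathbb E\,\mathrm{Tr}\,H_k+1 .$$

Also $\mathrm{Tr}\,B_{k+1}\le\mathrm{Tr}\,B_k-h_k+\kappa$, with $\mathbb Eh_k=\mathbb E\,\mathrm{Tr}\,B_k/n$. Both expected traces therefore stay bounded if $\kappa<3+2\sqrt2$.

Theorem 4 concerns steps drawn independently of $B_k$. It does not apply to the usual search directions, or to random directions scaled by the current matrix as in [15].

## 6. Comparison of iteration counts

We now let $f(x)=\frac12x^TAx$ with $A\succ0$, and $s_k=\lambda_kd_k$. The relative line search error is

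$$r_k=g_{k+1}^Td_k/g_k^Td_k .$$

Strong Wolfe steps with curvature constant $c<1$ satisfy $|r_k|\le c$. Conversely, $f(x_{k+1})-f(x_k)=\frac12(1+r_k)g_k^Ts_k$, so such steps satisfy the Wolfe conditions with suitable constants. With exact line searches, DW and BFGS generate the same points [6]. Any separation must therefore use inexact steps. A run that reaches the minimizer is regarded as staying there.

**Theorem 5.** *Let $0<c_0\le c<1$ and $\epsilon,\eta\in(0,1)$. There is an integer $N=N(c,\epsilon)$ with the following property. On each problem below, every DW run with $|r_k|\le c$ satisfies $f(x_N)\le\epsilon^2f(x_0)$. Every BFGS run with $c_0\le|r_k|\le c$ needs at least the stated number of iterations to reach $f(x_k)\le f(x_0)/100$.*

(a) *For $A=\mathrm{diag}(1,2)$, $x_0=(1,1/\sqrt2)^T$ and $B_0=qI$ with $q\ge2$, the number is $(1-o(1))\ln q/\ln(1/c_0)$ as $q\to\infty$.*

(b) *For every sufficiently large $n$, there are a matrix $A$ with $\mathrm{cond}(A)\le3n^{2+\eta}$ and a starting point for which, with $B_0=I$, the number is $n-2$.*

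We work in normalized variables and write $K$ for the initial inverse matrix. Then $f(x)=\frac12\|x\|^2$ and, up to an immaterial sign of $w_k$,

$$w_k=\frac{H_kx_k}{\|H_kx_k\|},\qquad x_{k+1}=P_kx_k+r_k\alpha_kw_k,\qquad \alpha_k=w_k^Tx_k .\tag{12}$$

The first lemma shows that one DW update repairs the scale in the planar example.

**Lemma 7.** *Let $K=\nu\,\mathrm{diag}(1,2)$ with $0<\nu\le1/2$, and let $x_0=(1,1)^T$. There is $N=N(c,\epsilon)$ such that every DW run with $|r_k|\le c$ reaches $\|x_j\|<\epsilon/2$ at some $j\le N$. Up to that time, $H_1,\dots,H_j$ lie in a compact set of positive definite matrices depending only on $c$ and $\epsilon$.*

**Proof:** We have $w_0=(1,2)^T/\sqrt5$. By (4),

$$H_1=w_0w_0^T+\Big(\frac4{81}+\frac{10\nu}9\Big)P_0 .$$

Thus $(x_1,H_1)$ extends continuously to $\nu=0$, with $H_1$ still positive definite. The data $(\nu,r_0,r_1,\dots)$ now range over a compact product space.

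By [16, Theorem 4], DW with Wolfe steps has $\liminf\|g_k\|=0$ on a twice continuously differentiable convex function that is bounded below and has bounded Hessian. So each datum has a first index $j$ with $\|x_j\|<\epsilon/2$. By continuity, all nearby data reach this ball by the same time. A finite subcover gives $N$. The last claim follows because (4) is continuous in $H_k$ and the unit vector $w_k$. □

For BFGS we use a lower bound that extends its connection with conjugate gradients [17]. The enlargement of the space in the proof adapts the augmentation that Björck and Paige [1], following Sheffield, used for the Gram-Schmidt process. For a polynomial $p(t)=\sum_lp_l(1-t)^l$, put $p^{[i]}(t)=\sum_{l\ge i}p_l(1-t)^{l-i}$.

**Lemma 8.** *For a BFGS run with $x_0\ne0$ and $|r_j|\ge c_0>0$, there is a polynomial $p$ of degree at most $k$, with $p(0)=1$, such that*

$$\|p(K)x_0\|^2+\sum_{i\ge1}c_0^{2i}\,\|Kp^{[i]}(K)x_0\|^2\le\|x_k\|^2 .$$

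**Proof:** By (12), all $x_j$ and $\alpha_j$ are nonzero. Let $e_0,\dots,e_{k-1}$ be the standard basis of the second summand of $R^n\oplus R^k$, and let $\hat K=K\oplus I$. Define

$$U_0x=(x,0),\qquad U_{j+1}=U_jP_j+e_jw_j^T,\qquad \hat x_j=U_jx_j,\qquad \hat w_j=U_jw_j .$$

Induction gives the following facts.

- $U_j$ is an isometry into $\mathcal F_j=R^n\oplus\mathrm{span}(e_0,\dots,e_{j-1})$.
- $U_j^T\hat KU_j=H_j$.
- The vectors $\hat w_0,\dots,\hat w_{j-1}$ are an orthonormal basis of the orthogonal complement $\mathcal Z_j$ of the range of $U_j$ in $\mathcal F_j$.

Put $\Delta=\sum_{j<k}r_je_j\hat w_j^T$. Then (12) becomes

$$\hat x_{j+1}=\hat x_j-\alpha_j(I-\Delta)\hat w_j .\tag{13}$$

For $j<k$, the vector $\hat K\hat x_j$ lies in $\mathcal F_j$. Its projection onto the range of $U_j$ is $U_jH_jx_j$, a nonzero multiple of $\hat w_j$. Thus $\mathcal X_j=\mathrm{span}(\hat x_0,\dots,\hat x_j)$ satisfies $\hat K\mathcal X_j=\mathcal Z_{j+1}$.

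With $L=(I-\Delta)\hat K$, equation (13) gives $\mathcal X_{j+1}=\mathrm{span}(\hat x_0)+L\mathcal X_j$. Hence $\mathcal X_j$ consists of the vectors $g(L)\hat x_0$ with $\deg g\le j$. Also $\hat x_k\in\hat x_0+L\mathcal X_{k-1}$, so $\hat x_k=p(L)\hat x_0$ with $\deg p\le k$ and $p(0)=1$.

The range of $\Delta$ lies in the second summand. We can therefore write $g(L)\hat x_0=(g(K)x_0,\chi(g))$, where $\chi$ is linear and vanishes on constants. If $\deg g<k$, then $z=\hat Kg(L)\hat x_0$ lies in $\mathcal Z_k$, and $\chi((1-t)g)=\Delta z$. Since $\|\Delta z\|\ge c_0\|z\|$ on $\mathcal Z_k$,

$$\|\chi((1-t)g)\|^2\ge c_0^2\big(\|Kg(K)x_0\|^2+\|\chi(g)\|^2\big).$$

Apply this repeatedly, using $p^{[i]}=p_i+(1-t)p^{[i+1]}$. The result follows from $\|x_k\|^2=\|p(K)x_0\|^2+\|\chi(p)\|^2$. □

**Proof of Theorem 5:** Problem (a) is that of Lemma 7 with $\nu=1/q$. For (b), put $m=n-2$, $\nu=m^{-\eta}$ and $\delta=m^{-D}$, where $D$ is chosen below. In normalized variables, take

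$$K=\mathrm{diag}(\nu,2\nu,t_1,\dots,t_m),\qquad x_0=(1,1,\delta,\dots,\delta)^T,$$

$$t_i=1+m^2\Big(1-\cos\frac{(2i-1)\pi}{2m}\Big).$$

In the original variables this is $A=K$ and $B_0=I$, and $\mathrm{cond}(A)\le3n^{2+\eta}$.

*The DW runs.* The values $f(x_k)$ are nonincreasing, so Lemma 7 settles (a). For (b), compare the given run with the run from $(1,1,0,\dots,0)^T$ that has the same $K$ and the same errors $r_j$. This comparison run stays in the first two coordinates, and leaves the remaining block of $K$ unchanged. By Lemma 7, it reaches norm below $\epsilon/2$ within $N$ steps. Until then its matrices have spectra in $[m^{-1},3m^2]$, if $m$ is large.

Consider the region

$$\epsilon/4\le\|x\|\le3,\qquad m^{-3}I\preceq H\preceq m^3I .$$

One step of (4) and (12) consists of a fixed number of sums, products, norms, and divisions by $\|Hx\|$ and $w^THw$. On this region all these quantities, and the reciprocals of the denominators, are bounded by a fixed power of $m$. The step is therefore Lipschitz there with constant at most $m^{C_1}$, for an absolute $C_1$ and large $m$.

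Take $D=C_1N+5$. The initial distance between the runs is $\delta\sqrt m$. By induction they remain in the region, and within $m^{-4}$ of each other, until the comparison run enters the ball of radius $\epsilon/2$. At that time the distance is still at most $m^{-4}$. Thus $\|x_N\|\le\epsilon\le\epsilon\|x_0\|$ for large $m$.

*The BFGS runs.* In both problems $\|x_0\|\le2$. Suppose that $f(x_k)\le f(x_0)/100$, so that $\|x_k\|\le1/5$. Let $p$ be given by Lemma 8. Then $|p(\nu)|\le1/5$ and $|p(2\nu)|\le1/5$. The second difference $p(0)-2p(\nu)+p(2\nu)$ is therefore at least $2/5$. Consequently,

$$\frac2{5\nu^2}\le\max_{0\le t\le2\nu}|p''(t)|\le\sum_ii^2|p_i| .\tag{14}$$

The first coordinate in Lemma 8 gives $|p^{[i]}(\nu)|\le c_0^{-i}/\nu$ for all $i\ge0$. Since $p_i=p^{[i]}(\nu)-(1-\nu)p^{[i+1]}(\nu)$,

$$|p_i|\le2c_0^{-i-1}/\nu .\tag{15}$$

Together, (14) and (15) imply $k^3c_0^{-k-1}\ge1/(5\nu)$. This proves (a).

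For (b), suppose that $k<m$. Lemma 8 also gives $|p(t_i)|\le1/\delta$ for every $i$. Expand $p$ in the Chebyshev polynomials $\mathcal T_l$:

$$p(t)=\sum_{l<m}\gamma_l\,\mathcal T_l\big(1+(1-t)/m^2\big).$$

Discrete orthogonality at the zeros of $\mathcal T_m$ gives $|\gamma_l|\le2/\delta$. Since $0\le\mathcal T_l^{(i)}(1)\le l^{2i}$, we obtain

$$|p_i|\le2m^{D+1}/i!\,.\tag{16}$$

Let $\vartheta=\eta/(2D+2)$. The geometric mean of (15) and (16), with weights $1-\vartheta$ and $\vartheta$, yields

$$|p_i|\le2m^{3\eta/2}c_0^{-i-1}(i!)^{-\vartheta}.$$

The series $\sum_ii^2c_0^{-i-1}(i!)^{-\vartheta}$ converges and does not depend on $m$. The right side of (14) is thus $O(m^{3\eta/2})$, while the left side is $\frac25m^{2\eta}$. This is a contradiction for large $m$. Hence $k\ge m=n-2$. □

Part (a) shows a logarithmic delay of BFGS, of the kind Powell [20] found for unit steps, on a problem where DW has none. In part (b) that delay gives initially negligible components time to grow. The resulting gap is at least of order $\mathrm{cond}(A)^{1/(2+\eta)}$.

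Theorem 5 compares the methods on particular problems, and its lower bound requires every line search to remain inexact. It does not cover a line search that always accepts an admissible unit step, and it does not assert that DW is never slower than BFGS.
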